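# The cost of unknown eigenfunctions in functional smooth random-effects models

Claude

*Autonomous unpublished manuscript*

**Summary.** In the functional smooth random-effects model, each principal component score of a response curve depends on the covariates through its own single index. We determine how well the conditional mean can be estimated when there are infinitely many components and the eigenfunctions are unknown. Curves are observed completely, residuals are sub-Gaussian and the conditional means of the standardized scores are bounded. No spacing of the eigenvalues is assumed. For standardized links of smoothness $s$, $p$ covariates with a density bounded above and below on a cube, and eigenvalues $O(k^{-a})$, the minimax risk is of order $n^{-2s/(2s+1)}+n^{-1+(2-a)p/(2s+p)}$, up to a factor $\log n$ in the second term. The one-dimensional rate is thus attainable for every fixed $p$ exactly when $a\ge(4s+1)/(2s+1)$. The upper bound rests on a general oracle inequality. For any finite library of stable linear smoothers, a procedure based on semidefinite programming matches, up to an explicit remainder, an oracle that knows the eigenfunctions and picks the best smoother for each score. In contrast, for $p\ge2$, no method that computes a basis from the curves alone and then fits single-index models to the scores is uniformly consistent over this class.

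*Keywords*: Cross-validation; Curse of dimensionality; Functional regression; Minimax rate; Oracle inequality; Principal components; Single-index model

## 1. Introduction

A common way to relate a sample of curves to covariates is to compute functional principal component scores and to regress each score on the covariates. Chiou *et al.* (2003) made this practice into a semiparametric model. For a response curve $X$ with mean $\mu$ and eigenfunctions $\rho_k$, and a covariate $Z\in\mathbb R^p$, their functional smooth random-effects model is

$$m(z)=E(X\mid Z=z)=\mu+\sum_{k\ge1}\alpha_k(\beta_k'z)\,\rho_k. \tag{1}$$

Every mode of variation has its own index $\beta_k$ and link $\alpha_k$, yet only one-dimensional smoothing is needed. The purpose of this structure is to escape the curse of dimensionality. The accompanying theory assumes finitely many components, and either a scalar covariate or known eigenfunctions.

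Whether model (1) achieves its purpose without these restrictions is not obvious. An estimated score is a mixture of true scores, and a mixture of single-index functions is in general not a single-index function. Estimating the eigenfunctions therefore damages the structure on which the dimension reduction depends.

The difficulty is absent when the whole response shares one index, as in Jiang and Wang (2011) and Bhattacharjee and Müller (2023). Sharp results for estimated eigenfunctions in regression mostly concern functional predictors (Hall and Horowitz, 2007; Yan and Yao, 2026). Reiss and Wahl (2020) bounded the reconstruction error of principal components, but that error does not register mixing among the retained components. Lu *et al.* (2026) showed that linear regression of scores on covariates loses testing power. To our knowledge, the optimal rate for estimating $m$ in model (1) has not been determined.

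We give three results, all for completely observed curves under the boundedness and tail assumptions of Section 2.

Theorem 1 is not tied to single indices. Given a finite library of stable linear smoothers, we construct an estimator whose risk is at most $1+\delta$ times that of an oracle that knows the $\rho_k$ and uses the best smoother for each true score, plus a remainder. Apart from logarithms, the remainder is $\delta^{-1}\sum_k\lambda_k\min(1,k/n)$, where the $\lambda_k$ are the eigenvalues. Theorem 2 gives the minimax rate in model (1) under polynomial eigenvalue decay, up to a logarithm, and the exact decay at which the curse of dimensionality returns. Theorem 3 shows that these rates cannot be reached by first choosing a basis from the curves alone.

Several ingredients have earlier sources. Gaïffas and Lecué (2007) fitted a scalar single-index model by aggregating smoothers over a grid of directions. Aggregation of linear smoothers with scalar weights is treated by Dalalyan and Salmon (2012) and Bellec (2018). Matrix-valued shrinkage and matrix weights appear in Efron and Morris (1972), Breiman and Friedman (1997) and Lavancier and Rochet (2016). Our semidefinite programme has the form of the minimum-error problem of quantum detection (Holevo, 1973; Yuen *et al.*, 1975). The passage to infinite dimension adapts the quadratic partitions of unity that are used to localize Schrödinger operators (Cycon *et al.*, 1987).

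Section 2 states the model and assumptions. The estimator and the oracle inequality are in Section 3, and Section 4 applies them to model (1). Section 5 discusses limitations. All proofs are in Appendices A–C.

## 2. Model and assumptions

Let $(Z_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Z,X)$, where $X$ takes values in $H=L^2(T)$ for an interval $T$ and $E\|X\|^2<\infty$. Until Section 4, $Z$ may take values in any measurable space. Its distribution is $P_Z$.

We write $x^{\otimes2}$ for the operator $u\mapsto\langle x,u\rangle x$, and $A\preceq A'$ if $A'-A$ is non-negative definite. A scalar added to an operator stands for that multiple of the identity. The covariance operator $\Gamma=E(X-\mu)^{\otimes2}\neq0$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$ and orthonormal eigenfunctions $\rho_k$. If there are ties, any choice of eigenfunctions is allowed. The scores are $A_k=\langle X-\mu,\rho_k\rangle$ and the residual is $\varepsilon=X-m(Z)$.

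For a constant $B\ge1$ we assume the following.

(a) $|E(A_k\mid Z)|\le B\lambda_k^{1/2}$ almost surely, for all $k$.

(b) $E\{\exp\langle u,\varepsilon\rangle\mid Z\}\le\exp(B^2\langle u,\Gamma u\rangle/2)$ almost surely, for all $u\in H$.

The conditional covariance of $X$ is otherwise unrestricted. It may depend on $Z$ in an unknown way, as in the quasi-likelihood setting, and the scores need not be independent. The loss of an estimator $\hat m$ is

$$\|\hat m-m\|_P^2=\int\|\hat m(z)-m(z)\|^2\,dP_Z(z).$$

## 3. Estimation of the conditional mean

### 3.1. Preliminaries

We split the data into a training sample $i\le n_1$ and a validation sample of size $n_2=n-n_1$, where $1\le n_2\le n_1$. A *library* consists of $M$ smoothers

$$f_j(z)=\sum_{i\le n_1}w_{ji}(z)X_i,\qquad j=1,\ldots,M,$$

whose scalar weights are determined by the training sample. We call the library *stable* if, for a constant $L\ge1$, it satisfies two conditions of the kind introduced by Stone (1977).

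(c) $\sum_iw_{ji}(z)=1$ and $\sum_i|w_{ji}(z)|\le L$ for all $j$ and $z$.

(d) With probability at least $1-Ln^{-4}$, $\int|w_{ji}|\,dP_Z\le L/n_1$ for all $i$ and $j$.

No eigenfunctions are needed to compute $f_j$. Nevertheless $\langle f_j-\mu,\rho_k\rangle$ is exactly the $j$th smoother applied to the unobserved $k$th scores. Put

$$r_{jk}=\int\langle f_j(z)-m(z),\rho_k\rangle^2\,dP_Z(z),\qquad \mathcal O=E\sum_k\min_{j}r_{jk}.$$

Thus $\mathcal O$ is the risk of an oracle that knows all the eigenfunctions and, for every score separately, selects the smoother with the smallest realized loss.

A *resolution of the identity* is a family of non-negative definite operators $P_1,\ldots,P_M$ that sum to the identity. The oracle has the form $\sum_jP_jf_j$, where $P_j$ projects onto the eigenfunctions assigned to smoother $j$. We search over resolutions, which form a convex set, instead of over bases and assignments.

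### 3.2. Spectral bands

Let $\hat\Gamma=n_1^{-1}\sum_{i\le n_1}(X_i-\bar X)^{\otimes2}$, where $\bar X$ is the training mean. For dyadic $t\in\{2^b:b\in\mathbb Z\}$ define

$$\psi_t(x)=\cos\{\tfrac\pi2\log_2(x/t)\}\,\mathbf 1(t/2<x<2t).$$

Sums over $t$ always run over dyadic values, and $\sum_t\psi_t(x)^2=1$ for $x>0$. Let $\Psi_t=\psi_t(\hat\Gamma)$, and call its range $H_t$ the *band* at level $t$. At most $2n_1$ bands are non-zero, and each has dimension at most $n_1$.

The bands keep the noise in the large components away from the small ones. Their smooth overlap is what removes the need for gaps between eigenvalues.

### 3.3. Prediction and estimation algorithm

Fix a cut-off $\tau\ge0$. The default is $\tau=0$, for which nothing has to be tuned.

*Step 1*: for each non-zero band with $t\ge\tau$, compute the prediction error matrices

$$S_{tj}=n_2^{-1}\sum_{i>n_1}\big[\Psi_t\{X_i-f_j(Z_i)\}\big]^{\otimes2},\qquad j=1,\ldots,M.$$

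*Step 2*: find operators $\hat P_{t1},\ldots,\hat P_{tM}$ on $H_t$ that

$$\text{minimize }\sum_j\operatorname{tr}(P_jS_{tj})\quad\text{subject to }P_j\succeq0,\ \ \sum_jP_j=I. \tag{2}$$

If there are several solutions, take the one of least Frobenius norm.

*Step 3*: with $\chi_\tau=1-\sum_{t\ge\tau}\psi_t^2$, put

$$\hat m_\tau(z)=\sum_{t\ge\tau}\sum_j\Psi_t\hat P_{tj}\Psi_tf_j(z)+\chi_\tau(\hat\Gamma)f_1(z). \tag{3}$$

Ordinary validation compares only the traces of prediction error matrices, whereas problem (2) compares the smoothers in all directions at once. It is a semidefinite programme. Given the smoother weights and the inner products of the curves, it can be solved to any accuracy $\eta$ with a number of arithmetic operations that is polynomial in $n$, $M$ and $\log(1/\eta)$ (Vandenberghe and Boyd, 1996). An error $\eta$ in each objective value adds only $O(n\eta)$ to the bounds below.

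### 3.4. An oracle inequality

**Theorem 1.** Under assumptions (a)–(d), for every $0<\delta\le1$,

$$E\|\hat m_0-m\|_P^2\le(1+\delta)\,\mathcal O+\frac C\delta\,\Delta,\qquad \Delta=\sum_k\lambda_k\min\Big\{1,\frac{(k+\log n)\log(nM)}{n_2}\Big\},$$

where $C$ depends only on $B$ and $L$.

The proof is in Appendix A. The theorem holds for every summable sequence of eigenvalues, with or without ties. It applies equally to libraries indexed by directions, bandwidths or subsets of covariates.

Suppose that $\sum_kk\lambda_k<\infty$, that $M$ is polynomial in $n$ and that $n_2\asymp n/\log n$. Then $\Delta=O(n^{-1}\log^3n)$. Whenever $\mathcal O$ is of larger order, as it is for the usual nonparametric rates, the risk is at most $\{1+o(1)\}\mathcal O$. In this case ignorance of the eigenfunctions costs nothing to first order.

## 4. Application to single-index random effects

### 4.1. Minimax rates

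Fix $s>0$, $p\ge1$ and $a>1$, and let $B$ be sufficiently large in terms of $s$. Let $\|\cdot\|_{C^s}$ be the Hölder norm on $\mathbb R$ with $\lceil s\rceil-1$ derivatives, including the supremum norm. The class $\mathcal P$ consists of the distributions for which

- $Z$ has a density between $1/B$ and $B$ on $[0,1]^p$,
- assumption (b) holds and $\lambda_k\le Bk^{-a}$, and
- model (1) holds for some choice of eigenfunctions, with $\|\beta_k\|=1$ and $\|\alpha_k\|_{C^s}\le B\lambda_k^{1/2}$.

The last condition implies assumption (a). Let $\mathcal P_0\subset\mathcal P$ be the subclass with the regularly spaced eigenvalues $\lambda_k=k^{-a}$. Write

$$\nu_n=n^{-2s/(2s+1)},\qquad\kappa_n=n^{-1+(2-a)p/(2s+p)}.$$

**Theorem 2.** There are constants $c,C>0$, depending only on $(s,p,a,B)$, such that the following statements hold for all large $n$.

(i) With the infimum taken over all estimators,

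$$c(\nu_n+\kappa_n)\le\inf_{\hat m}\sup_{\mathcal P}E\|\hat m-m\|_P^2\le C(\nu_n+\kappa_n\log n).$$

The upper bound is attained by estimator (3) with a library of size polynomial in $n$. The cut-off is $\tau=n^{-ap/(2s+p)}$ if $a<2$ and $\tau=0$ otherwise.

(ii) The estimator $\hat m_0$, which does not use $a$, has risk at most $C\{\nu_n+(n^{-1}\log n)^{a-1}\}$ on $\mathcal P$.

(iii) On $\mathcal P_0$, every estimator has maximal risk at least $c\,n^{-1+\{(2-a)p-as\}/(2s+p)}$.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Comparing exponents gives the following result.

**Corollary.** The one-dimensional rate $\nu_n$ is attainable on $\mathcal P$ for every fixed $p$ if and only if

$$a\ge\frac{4s+1}{2s+1}.$$

The same is true on $\mathcal P_0$.

For $s=2$, corresponding to the twice differentiable links of Chiou *et al.* (2003), the threshold is $a=9/5$. Eigenvalues that decay like those of Brownian motion, with $a=2$, suffice for every $s$. As $a$ decreases to 1, the exponent of $\kappa_n$ tends to that of the $p$-dimensional rate $n^{-2s/(2s+p)}$. For very rough curves the single-index structure is therefore of almost no help.

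Part (iii) also shows that the remainder in theorem 1 has the correct power of $n$. Let $\lambda_k=k^{-a}$ with $a<2$, let $M$ be polynomial in $n$ and let $n_2\asymp n$. Then $\Delta\asymp(n^{-1}\log n)^{a-1}$. A remainder smaller by a power of $n$ would contradict part (iii), on taking first $s$ and then $p$ large.

### 4.2. Two-stage estimators

Call $\hat m$ a *two-stage estimator* if there is an orthonormal basis $(\hat\rho_l)$ of $H$, computed from $X_1,\ldots,X_n$ alone, such that

$$\langle\hat m(z),\hat\rho_l\rangle=\hat h_l(\hat\beta_l'z)\qquad\text{for every }l.$$

The links $\hat h_l$ and indices $\hat\beta_l$ may depend on all the data in any way. This covers principal component analysis followed by any single-index fit, with any number of retained components.

**Theorem 3.** Let $Z$ be uniform on $[0,1]^p$ and let the eigenvalues $(\lambda_k)$ be given. Let $(k_r,k_r')$, $r=1,\ldots,q$, be disjoint pairs of distinct indices, where $q\le p/2$ and

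$$1\le\lambda_{k_r}/\lambda_{k_r'}\le1+n^{-1/2}.$$

There is a family of $2^q$ distributions with these eigenvalues on which every two-stage estimator has maximal risk at least $c\sum_r\lambda_{k_r'}$, with $c>0$ an absolute constant. In this family $X$ is Gaussian, assumptions (a) and (b) hold with an absolute constant, and each $E(A_k\mid Z=z)$ is either 0 or $(\lambda_k/2\pi)^{1/2}\cos(2\pi z_i)$ for one coordinate $i$.

The proof is in Appendix C. We note three consequences.

First, take $p\ge2$ and $\lambda_1/\lambda_2=1+n^{-1/2}$. Then the maximal risk over $\mathcal P$ of a two-stage estimator does not tend to 0.

Second, regular spacing does not remove the problem. On $\mathcal P_0$, one adjacent pair with $k\asymp n^{1/2}$ gives the lower bound $cn^{-a/2}$. For $p=s=2$ and $a=3/2$ this is $n^{-3/4}$, whereas estimator (3) attains $n^{-4/5}$.

Third, the loss is larger when there are many covariates. For $\lambda_k=k^{-a}$ and $p=2q=2\lceil n^{1/2}\rceil$, theorem 3 gives $cn^{-(a-1)/2}$. On the same family, the stable library

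$$f_j(z)=\bar X+2\cos(2\pi z_j)\,n_1^{-1}\sum_{i\le n_1}\cos(2\pi Z_{ij})(X_i-\bar X),\qquad j=1,\ldots,p,$$

has $\mathcal O=O(1/n)$, because each score requires only a sample mean and a sample covariance. For $a=2$ and $n_2\asymp n$, theorem 1 then gives risk $O(n^{-1}\log^2n)$, against at least $cn^{-1/2}$ for every two-stage estimator.

## 5. Discussion and concluding remarks

The dimension reduction intended in model (1) is achievable when the eigenvalues decay fast enough, and theorem 2 identifies how fast. Achieving it uniformly requires the covariates to take part in separating the components. Estimator (3) uses the covariance only to sort directions by the order of magnitude of their variance, and leaves all finer distinctions to prediction error.

The results have limits. They concern completely observed curves, so sparse longitudinal designs are not covered. Estimator (3) targets $m$ and does not return individual indices or eigenfunctions. The grid of directions is polynomial in $n$ but exponential in $p$. We have not determined whether the logarithm in theorem 2(i) is needed, or the exact exponent on $\mathcal P_0$ for fixed $p$ below the threshold.

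## Appendix A: Proof of theorem 1

We use lemma 1 of Oliveira (2010), which holds in separable Hilbert spaces. If $Y_1,\ldots,Y_v$ are independent and identically distributed with $\|Y_i\|^2\le V$ and $\|EY_i^{\otimes2}\|\le1$, then for $0<x\le1$

$$P\Big(\Big\|v^{-1}\sum_iY_i^{\otimes2}-EY_1^{\otimes2}\Big\|\ge x\Big)\le4v^2\exp\{-vx^2/(24V)\}. \tag{4}$$

### A.1. One band

**Lemma 1.** Let $(Z_i,Y_i)$, $i\le v$, be independent copies of $(Z,Y)$, where $Y=g(Z)+e\in\mathbb R^q$ and $E\{\exp\langle u,e\rangle\mid Z\}\le\exp(\sigma^2\|u\|^2/2)$. Let $g_1,\ldots,g_M$ be fixed functions such that $d_j=g_j-g$ satisfies $\|d_j(Z)\|^2\le V$. Put

$$R_j=E\,d_j(Z)^{\otimes2},\qquad S_j=v^{-1}\sum_i\{Y_i-g_j(Z_i)\}^{\otimes2}.$$

Let $(\hat P_j)$ minimize $\sum_j\operatorname{tr}(P_jS_j)$ over resolutions of the identity. Then, for every fixed resolution $(P_j)$ and $0<\delta\le1$,

$$E\sum_j\operatorname{tr}(\hat P_jR_j)\le(1+\delta)\sum_j\operatorname{tr}(P_jR_j)+\frac{Cq}{\delta v}\{\sigma^2(q+\log M)+V\log(2vM)\},$$

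where $C$ is an absolute constant.

*Proof.* Put $\gamma=\delta/4$. Let $D_j$ and $\mathsf E$ be the $v\times q$ matrices with rows $d_j(Z_i)$ and $e_i$. Let $\Pi_j$ project onto the column space of $D_j$, and put $S_0=\mathsf E'\mathsf E/v$ and $\hat R_j=D_j'D_j/v$. For every $u$,

$$v\langle u,(S_j-S_0)u\rangle=\|D_ju\|^2-2\langle D_ju,\Pi_j\mathsf Eu\rangle\ge(1-\gamma)\|D_ju\|^2-\gamma^{-1}\|\Pi_j\mathsf Eu\|^2.$$

Condition on the $Z_i$. The norm $\|\Pi_j\mathsf E\|$ is at most twice the maximum of $x'\mathsf Eu$ over $1/4$-nets of the unit spheres of the range of $\Pi_j$ and of $\mathbb R^q$. Each net has at most $9^q$ points, and each $x'\mathsf Eu$ is sub-Gaussian with variance proxy $\sigma^2$. Hence $E\max_j\|\Pi_j\mathsf E\|^2\le C\sigma^2(q+\log M)$.

Next apply inequality (4) to $(R_j+\eta)^{-1/2}d_j(Z_i)$, with $\eta=24V\log(4v^3M)/(v\gamma^2)$. Outside an event of probability $1/v$, we obtain $\hat R_j\succeq(1-\gamma)R_j-\gamma\eta$ for all $j$. On the exceptional event, $\hat R_j\succeq0\succeq R_j-V$.

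Together these bounds give a scalar random variable $\xi\ge0$ such that, for all $j$,

$$S_j-S_0\succeq(1-\gamma)^2R_j-\xi,\qquad E\xi\le\frac C{\delta v}\{\sigma^2(q+\log M)+V\log(2vM)\}.$$

Both resolutions sum to $I$, so

$$(1-\gamma)^2\sum_j\operatorname{tr}(\hat P_jR_j)-q\xi\le\sum_j\operatorname{tr}\{\hat P_j(S_j-S_0)\}\le\sum_j\operatorname{tr}\{P_j(S_j-S_0)\}.$$

Take expectations, and use $E(S_j-S_0)=R_j$ and $(1-\gamma)^{-2}\le1+\delta$. ∎

### A.2. Reductions

Constants now depend only on $B$ and $L$. Estimator (3) has the form $\sum_jW_jf_j$ for a resolution $(W_j)$. By condition (c) we may take $\mu=0$. We may also replace $H$ by the closed span of the $\rho_k$. Assumptions (a) and (b) give $EA_k^4\le C\lambda_k^2$.

For any vectors $x_j$, with $x=\sum_jW_jx_j$,

$$\sum_j\langle x_j,W_jx_j\rangle-\|x\|^2=\sum_j\langle x_j-x,W_j(x_j-x)\rangle\ge0.$$

Writing $d_j=f_j-m$ and $R_j=\int d_j^{\otimes2}dP_Z$, we conclude that

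$$\|\hat m_\tau-m\|_P^2\le\sum_j\operatorname{tr}(W_jR_j). \tag{5}$$

Let $\tilde\Gamma=n_1^{-1}\sum_{i\le n_1}X_i^{\otimes2}\succeq\hat\Gamma$. The Cauchy–Schwarz inequality gives $f_j^{\otimes2}\preceq L\sum_i|w_{ji}|X_i^{\otimes2}$, and $\int m^{\otimes2}dP_Z\preceq\Gamma$. On the event in condition (d), therefore,

$$R_j\preceq2L^2\tilde\Gamma+2\Gamma\qquad\text{for all }j. \tag{6}$$

The same bound with $n\tilde\Gamma$ in place of $\tilde\Gamma$ always holds. Since $E(\operatorname{tr}\tilde\Gamma)^2\le C(\operatorname{tr}\Gamma)^2$, any event of probability at most $Cn^{-4}$ contributes at most $C\operatorname{tr}\Gamma/n\le C\Delta$ to the risk. It also follows that the whole risk is at most $C\operatorname{tr}\Gamma$.

Put $\ell=\log(nM)$ and $K=\lfloor c_0n_2/\ell\rfloor$, where $c_0$ is a small constant chosen below. If $K<\log n$, then $\Delta\ge c_0\operatorname{tr}\Gamma$ and the theorem holds. Assume from now on that $K\ge\log n$, and define

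$$N(t)=\sum_k\frac{\lambda_k}{\lambda_k+t},\qquad Q(t)=\sum_{k,l}\frac{\lambda_k\lambda_l}{\lambda_k+\lambda_l+t},\qquad t_*=\frac1K\Big(\sum_{k>K}\lambda_k+\frac{\lambda_1}n\Big).$$

Then $N(t_*)\le2K$ and $t_*\ge\lambda_1/n^2$. We treat the cases $\tau=0$ and $\tau\ge t_*$ together, writing $t_0=\max(\tau,t_*)$.

### A.3. An event for the training sample

Assumption (a) gives $\|(\Gamma+t)^{-1/2}m(Z)\|^2\le B^2N(t)$. For the residual, use the identity $\exp(\|x\|^2/2)=E\exp\langle G,x\rangle$ with $G$ standard Gaussian, first in finitely many coordinates and then in the limit. Assumption (b) gives

$$E\exp\Big\{\frac{\|(\Gamma+t)^{-1/2}\varepsilon\|^2}{4B^2}\Big\}\le\prod_k\Big\{1-\frac{\lambda_k}{2(\lambda_k+t)}\Big\}^{-1/2}\le e^{N(t)/2}.$$

It follows that

$$P\big[\|(\Gamma+t)^{-1/2}X\|^2>8B^2\{N(t)+x\}\big]\le e^{-x}.$$

Thus, with probability at least $1-Cn^{-4}$,

$$\max_{i\le n_1}\|(\Gamma+t)^{-1/2}X_i\|^2\le8B^2\{N(t)+7\log n\} \tag{7}$$

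for $t=t_*$ and for all dyadic $t\in[t_*,4n^2t_*]$.

Apply inequality (4) to the vectors $(1,(\Gamma+t_*)^{-1/2}X_i)\in\mathbb R\oplus H$, replacing a vector by 0 if it violates bound (7) at $t_*$. Their squared norms are at most $CK$ and their second moment operator has norm at most 1. The truncation changes that operator by at most $CKn^{-7}$. If $c_0$ is small enough, then with probability at least $1-Cn^{-4}$ the untruncated sample second moment is within $1/4$ of its expectation.

The off-diagonal block of this operator controls $\bar X$, so both $\tilde\Gamma-\Gamma$ and $\hat\Gamma-\Gamma$ lie between $\pm(\Gamma+t_*)/2$. Let $\Omega$ be the event on which these bounds and inequalities (6) and (7) hold. Then $P(\Omega^c)\le Cn^{-4}$, and on $\Omega$, for all real $t\ge t_*$,

$$\tfrac12(\Gamma+t)\preceq\hat\Gamma+t\preceq\tfrac32(\Gamma+t),\qquad R_j\preceq C(\hat\Gamma+t). \tag{8}$$

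On $\Omega$, a non-zero band has $t<2\|\hat\Gamma\|\le3\lambda_1+t_*\le4n^2t_*$. Bound (7) therefore covers every non-zero band with $t\ge t_0$.

### A.4. The bands above $t_0$

Condition on a training sample in $\Omega$ and let $t\ge t_0$. Since $\psi_t(x)^2\le3t/(x+t)$, inequality (8) gives

$$\Psi_t^2\preceq6t(\Gamma+t)^{-1},\qquad\Psi_t\Gamma\Psi_t\preceq2\Psi_t(\hat\Gamma+t)\Psi_t\preceq6t.$$

By condition (c) and bound (7), lemma 1 applies to the response $\Psi_tX\in H_t$ with $\sigma^2=6B^2t$ and $V=Ct\{N(t)+\log n\}$. The dimension $q_t$ of $H_t$ satisfies

$$q_t\le3\operatorname{tr}\{\hat\Gamma(\hat\Gamma+t)^{-1}\}\le6\operatorname{tr}\{\tilde\Gamma(\Gamma+t)^{-1}\}\le C\{N(t)+\log n\}.$$

Let $j(k)$ minimize $r_{jk}$. The projections $\sum_{k:j(k)=j}\rho_k^{\otimes2}$ form a resolution on $H$. Their compressions to $H_t$ need not be projections, but they still form a resolution on $H_t$. With this comparison, lemma 1 bounds the conditional expectation of $\sum_j\operatorname{tr}(\Psi_t\hat P_{tj}\Psi_tR_j)$ by

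$$(1+\delta)\sum_k\langle\Psi_t\rho_k,R_{j(k)}\Psi_t\rho_k\rangle+\frac{C\ell}{\delta n_2}\,q_t\,t\{N(t)+\log n\}. \tag{9}$$

We sum the two terms over $t\ge t_0$ in turn. Let $(\hat\lambda_l,\hat\rho_l)$ be a complete eigensystem of $\hat\Gamma$, including zero eigenvalues.

*First term.* Write $\Psi_t\rho_k=\psi_t(\lambda_k)\rho_k+g_{tk}$. By inequality (8),

$$\sum_{t\ge t_0}\langle\Psi_t\rho_k,R_{j(k)}\Psi_t\rho_k\rangle\le(1+\delta)\min_jr_{jk}+\frac C\delta\sum_{t\ge t_0}\langle g_{tk},(\hat\Gamma+t_0)g_{tk}\rangle.$$

The map $x\mapsto(\psi_t(x))_{t\ge t_0}$ has Euclidean norm at most 1 and vanishes for $x\le t_0/2$. It is Lipschitz, with derivative of norm at most $C/(x+t_0)$. For $0\le y\le x$ its increment thus has norm at most $C\min\{1,(x-y)/(y+t_0)\}$. Hence, for all $x,y\ge0$,

$$\sum_{t\ge t_0}\{\psi_t(x)-\psi_t(y)\}^2\le\frac{C(x-y)^2}{(x+y+t_0)^2}.$$

Expand $g_{tk}$ in the basis $(\hat\rho_l)$ and use $(\hat\Gamma-\lambda_k)\rho_k=(\hat\Gamma-\Gamma)\rho_k$. This gives

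$$\begin{aligned}\sum_{t\ge t_0}\langle g_{tk},(\hat\Gamma+t_0)g_{tk}\rangle&\le C\sum_l\frac{(\hat\lambda_l-\lambda_k)^2\langle\hat\rho_l,\rho_k\rangle^2}{\hat\lambda_l+\lambda_k+t_0}\\&=C\|(\hat\Gamma+\lambda_k+t_0)^{-1/2}(\hat\Gamma-\Gamma)\rho_k\|^2\\&\le2C\sum_l\frac{\langle\rho_l,(\hat\Gamma-\Gamma)\rho_k\rangle^2}{\lambda_l+\lambda_k+t_0},\end{aligned}$$

where the last step uses inequality (8). No difference of eigenvalues occurs in a denominator. Each numerator in the last line is the squared error of a sample covariance of two scores, and has expectation at most $C\lambda_k\lambda_l/n$. The first terms in expression (9) therefore contribute at most $(1+\delta)^2\mathcal O+CQ(t_0)/(\delta n)$ to the risk.

*Second term.* Each $\hat\rho_l$ lies in at most two bands. If it lies in $H_t$ with $t\ge t_0$, then $t\le2\hat\lambda_l$ and $N(t)\le3N(3t)\le3N(\hat\lambda_l+t_0)$. With $h(x)=xN(x+t_0)$, it follows that

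$$\sum_{t\ge t_0}q_t\,t\{N(t)+\log n\}\le C\{\operatorname{tr}h(\hat\Gamma)+\operatorname{tr}\hat\Gamma\,\log n\}.$$

The function $h$ is concave and increasing, and $E\hat\Gamma\preceq\Gamma$. Two applications of Jensen's inequality give

$$E\operatorname{tr}h(\hat\Gamma)\le\sum_kE\,h(\langle\rho_k,\hat\Gamma\rho_k\rangle)\le\sum_kh(\lambda_k)=Q(t_0).$$

After replacing $\delta$ by $\delta/3$, the bands above $t_0$ and the event $\Omega^c$ together contribute at most

$$(1+\delta)\mathcal O+\frac{C\ell}{\delta n_2}\{Q(t_0)+\operatorname{tr}\Gamma\,\log n\} \tag{10}$$

to the expectation of the right-hand side of inequality (5).

### A.5. The remaining part

The remaining parts of the $W_j$ are non-negative definite and sum to $\chi_{t_0}(\hat\Gamma)$. Since $0\le\chi_{t_0}\le1$ and $\chi_{t_0}(x)=0$ for $x\ge2t_0$, inequality (8) gives $\chi_{t_0}(\hat\Gamma)\preceq6t_0(\Gamma+t_0)^{-1}$ on $\Omega$.

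If $\tau\ge t_*$, all of this weight is on $f_1$. Taking $\delta=1$, we obtain

$$E\|\hat m_\tau-m\|_P^2\le2\mathcal O+\frac{C\ell}{n_2}\{Q(\tau)+\operatorname{tr}\Gamma\,\log n\}+6\sum_k\frac{\tau\,Er_{1k}}{\lambda_k+\tau}. \tag{11}$$

If $\tau=0$, inequality (6) bounds the remaining contribution by

$$Ct_*E\operatorname{tr}\{(\Gamma+t_*)^{-1}(\tilde\Gamma+\Gamma)\}=2Ct_*N(t_*)\le4C\Big(\sum_{k>K}\lambda_k+\frac{\lambda_1}n\Big)\le C'\Delta.$$

Moreover $\lambda_kN(\lambda_k)\le k\lambda_k+\sum_{l>k}\lambda_l$, so

$$Q(t_*)\le\sum_{k\le K}\lambda_kN(\lambda_k)+2K\sum_{k>K}\lambda_k\le3\sum_k\lambda_k\min(k,K).$$

Since $\log n\le K\le n_2/\ell$, the second term of expression (10) is at most $C\Delta/\delta$. ∎

## Appendix B: Upper bounds in theorem 2

Constants may now depend on $(s,p,a,B)$. Take $n_1=\lceil n/2\rceil$.

### B.1. The library

Choose a net of the unit sphere in $\mathbb R^p$ with mesh $n^{-1/\{2\min(s,1)\}}$ and size polynomial in $n$. For each $\beta$ in the net, cut the range of $\beta'z$ on the cube into $J=\lceil n^{1/(2s+1)}\rceil$ equal intervals. The resulting slabs are the cells. On a cell $I$, let $\phi_I$ be the vector of monomials of degree less than $s$ in $\beta'z$, rescaled to $[0,1]$. For the additional smoother $f_1$, the cells are $\lceil n^{1/(2s+p)}\rceil^p$ equal subcubes and $\phi_I$ contains the rescaled $p$-variate monomials of degree less than $s$.

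For $p\ge2$, the density of $\beta'Z$ is within a factor $B$ of the section volume of the cube. By Brunn's theorem, the $(p-1)$th root of this volume is concave on its support, an interval of length between 1 and $p^{1/2}$. This has two consequences.

First, on the middle half of each interval the density is at least a fixed fraction of its supremum over that interval. Hence $E\{\phi_I(Z)^{\otimes2}\mid Z\in I\}\succeq\gamma_0$ for a constant $\gamma_0>0$. Second, the $i$th cell from the nearer end has probability $\pi_I\ge c\,i^{p-1}J^{-p}$. The first statement is immediate for subcubes, and both are immediate for $p=1$.

Let $n_I$ be the number of training points in $I$. Call the cell *fitted* if $n_I\ge\log^2n$ and $n_I^{-1}\sum_{Z_i\in I}\phi_I(Z_i)^{\otimes2}\succeq\gamma_0/2$. On a fitted cell the smoother is the least squares regression on $\phi_I$. On other cells it is $\bar X$.

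On a fitted cell the weights sum to 1, vanish for $Z_i\notin I$ and are bounded by $C/n_I$. This gives condition (c). Chernoff's inequality gives

$$P(\log^2n\le n_I<n_1\pi_I/2)\le\exp(-\log^2n/4).$$

There are polynomially many cells, so condition (d) follows.

### B.2. Risks for the true scores

Given $k$, take the net point $\beta$ nearest to $\beta_k$. On each slab, $\alpha_k(\beta_k'z)$ is within $C\lambda_k^{1/2}(J^{-s}+n^{-1/2})$ of a polynomial in $\beta'z$ of degree less than $s$. On a fitted cell the smoother reproduces such polynomials. Given the covariates, its squared bias there is at most $C\lambda_k(J^{-2s}+n^{-1})$ and its variance is at most $C\lambda_k/n_I$. Since $\pi_IE\{n_I^{-1}\mathbf 1(n_I>0)\}\le2/n_1$, the fitted cells contribute at most $C\lambda_k(J^{-2s}+J/n)$.

On other cells the conditional mean squared error is at most $C\lambda_k$. By the inequalities of Chernoff and Hoeffding, a cell with $n_1\pi_I\ge2\log^2n$ fails to be fitted with probability at most $C\exp(-c\log^2n)$. For $p=1$ and large $n$, all cells are of this kind. For $p\ge2$ there are at most $CJ(J\log^2n/n)^{1/(p-1)}$ lighter cells, and their total probability is $o(J/n)$. Summing over $k$ gives $\mathcal O\le C\nu_n$.

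The same argument applies to $f_1$, which has no light cells. With $D=n^{p/(2s+p)}$ it gives $Er_{1k}\le C\lambda_kD/n$.

### B.3. Conclusion

Here $\ell\asymp\log n$. Direct summation gives

$$\Delta\le C\{(n^{-1}\log n)^{a-1}+n^{-1}\log^2n\}.$$

Theorem 1 now proves part (ii), and the upper bound in part (i) for $a\ge2$.

Let $a<2$ and $\tau=D^{-a}$. Since $K\asymp n/\log n$, we have $t_*\le CK^{-a}\le\tau$ for large $n$. Both $N$ and $Q$ increase with the eigenvalues, so

$$N(t)\le Ct^{-1/a},\qquad Q(\tau)\le C\sum_kk^{-a}\min(k,D)\le CD^{2-a}.$$

The last term of inequality (11) is at most $C\tau N(\tau)D/n\le CD^{2-a}/n$. As $D^{2-a}/n=\kappa_n$, inequality (11) gives the upper bound in part (i). ∎

## Appendix C: Lower bounds

We use the inequalities of Fano and Pinsker as in Tsybakov (2009), chapter 2. Let $\Lambda$ be a diagonal matrix with entries $\lambda_k\in[\lambda,(1+\gamma)\lambda]$, and let $U$ be orthogonal. The matrix $(U_{kl}^2)$ is doubly stochastic, and $x-1-\log x\le(x-1)^2/x$. Therefore

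$$\mathrm{KL}\{\mathcal N(0,U\Lambda U'),\mathcal N(0,\Lambda)\}=\frac12\sum_{k,l}U_{kl}^2\Big(\frac{\lambda_l}{\lambda_k}-1-\log\frac{\lambda_l}{\lambda_k}\Big)\le\frac{\gamma^2}2\sum_{k\ne l}U_{kl}^2. \tag{12}$$

### C.1. Lower bounds in theorem 2

**Lemma 2.** Let $D$ be a sufficiently large even integer and $0<\theta\le1/2$. Let $\Lambda$ be a $D\times D$ diagonal matrix with entries in $[\lambda,(1+\theta)\lambda]$. Let $\varphi(Z)\in\mathbb R^D$ have mean 0 and identity covariance, and let $\xi$ be standard Gaussian and independent of $Z$. In the family

$$X=U\Lambda^{1/2}\{\theta\varphi(Z)+(1-\theta^2)^{1/2}\xi\},\qquad U\text{ orthogonal},$$

every estimator has maximal risk at least $c\lambda D\min(\theta^2,D/n)$.

*Proof.* The regression functions satisfy

$$\|m_U-m_{\tilde U}\|_P^2\ge\lambda\theta^2\|U-\tilde U\|_F^2.$$

Given $Z$, the response is Gaussian. Consider the divergence of one observation under $U$ from one under $I$. The difference of the means contributes at most $\theta^2\|U-I\|_F^2$, and inequality (12) bounds the contribution of the covariances. For $n$ observations the divergence is thus at most $2n\theta^2\|U-I\|_F^2$.

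Put $q=D/2$. By the net argument used in lemma 1, at least half of the $q\times q$ sign matrices have operator norm at most $C_1q^{1/2}$. By Hoeffding's inequality, a Hamming ball of radius $q^2/4$ contains at most a fraction $e^{-q^2/8}$ of all sign matrices. Greedy selection and rescaling give at least $e^{q^2/8}/2$ matrices $S$ with $\|S\|\le1$, any two of which satisfy $\|S-\tilde S\|_F^2\ge q/C_1^2$.

For $0<\eta\le1$, the matrices

$$U_S=\begin{pmatrix}(I-\eta^2S'S)^{1/2}&-\eta S'\\ \eta S&(I-\eta^2SS')^{1/2}\end{pmatrix}$$

are orthogonal, with $\|U_S-I\|_F^2\le4\eta^2q$ and $\|U_S-U_{\tilde S}\|_F^2\ge\eta^2q/C_1^2$. Take $\eta^2=c_1\min\{1,D/(n\theta^2)\}$ with $c_1$ small. The divergences are then a small fraction of the logarithm of the number of hypotheses. Fano's inequality gives the lower bound $c\lambda\theta^2\eta^2q$. ∎

Let $Z$ be uniform on the cube and let $D\asymp n^{p/(2s+p)}$ be even. Choose distinct non-zero vectors $\omega_1,\ldots,\omega_D$ with non-negative integer entries and $\|\omega_k\|\le CD^{1/p}$. Put

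$$\varphi_k(z)=2^{1/2}\cos(2\pi\omega_k'z),\qquad\theta=c_2D^{-s/p},$$

so that $\theta^2\asymp D/n$. Identify $\mathbb R^D$ with a subspace of $H$. The covariance of $X$ is $U\Lambda U'$, so the columns of $U$ are eigenfunctions. The corresponding standardized scores have the single-index conditional means $\theta\varphi_k$. Their links have Hölder norm at most 1 if $c_2$ is small. Assumption (b) holds with constant 1.

For part (i), take $\lambda=D^{-a}$ and no other components. The eigenvalues may be chosen distinct. Lemma 2 gives the bound $cD^{2-a}/n\asymp\kappa_n$. The class $\mathcal P$ also contains the one-component models $X=\{g(Z^{(1)})+\xi\}\rho_1$, where $Z^{(1)}$ is the first coordinate, $\xi$ is standard normal and $\|g\|_{C^s}\le1$. For these the minimax risk is at least $c\nu_n$ (Stone, 1982).

For part (iii), rotate the components with indices $k_0<k\le k_0+D$, where $k_0=\lceil C_2D/\theta\rceil$. For large $C_2$, their eigenvalues $k^{-a}$ lie within a factor $1+\theta$ of each other. Let all other scores be independent Gaussian variables, independent of $(Z,\xi)$, with fixed eigenfunctions. Now $\lambda\asymp D^{-a(1+s/p)}$, and lemma 2 gives $cD^{2-a-as/p}/n$, which is the stated bound. ∎

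### C.2. Proof of theorem 3

**Lemma 3.** Let $Z$ be uniform on $[0,1]^p$ and let $F(z)=\sum_{i\le2q}y_i\cos(2\pi z_i)$. There is an absolute constant $c>0$ such that, for every $\beta$ and every measurable $h$,

$$E\{F(Z)-h(\beta'Z)\}^2\ge c\sum_{r\le q}\min(y_{2r-1}^2,y_{2r}^2).$$

*Proof.* We may assume that $h(\beta'Z)$ is square integrable. The coordinate pairs $(z_{2r-1},z_{2r})$ are independent. The left-hand side is therefore at least the sum, over pairs, of the variances of the conditional expectations of $F-h$ given the pair. The conditional expectation of $h(\beta'Z)$ given a pair is a single-index function of that pair, and constants can be absorbed into the link. It thus suffices to treat $p=2$ and $q=1$.

Let $v$ be a unit vector orthogonal to $\beta$. Let $R$ be the rectangle of points $z$ for which both $z$ and $z+v/4$ lie in the unit square. Its sides have length at least $3/4$. Since $h(\beta'z)$ is unchanged by the shift,

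$$4E(F-h)^2\ge\int_R\{F(z+v/4)-F(z)\}^2\,dz.$$

The increment of $F$ equals

$$-2\sum_{i=1}^2y_i\sin(\pi v_i/4)\sin(2\pi z_i+\pi v_i/4).$$

Its two terms are independent under the uniform distribution on $R$, so the integral is at least $9/16$ times the variance of either term. For some $i$ we have $|v_i|\ge2^{-1/2}$, and the variance of that term is at least $cy_i^2$. ∎

*Construction.* Assign the coordinates $2r-1$ and $2r$ of $Z$ to the indices $k_r$ and $k_r'$. Given $Z=z$, let $\xi_1,\xi_2,\ldots$ be independent. If index $k$ has been assigned coordinate $i$, let $\xi_k$ have density

$$(2\pi)^{-1/2}e^{-x^2/2}\{1+\tfrac12\operatorname{sgn}(x)\cos(2\pi z_i)\}.$$

Its conditional mean is then $(2\pi)^{-1/2}\cos(2\pi z_i)$. Let the other $\xi_k$ be standard normal. The coordinates of $Z$ are independent and the cosine integrates to 0, so unconditionally the $\xi_k$ are independent standard normal variables.

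Fix an orthonormal sequence in $H$. For $\omega\in\{0,1\}^q$, obtain $(\rho_k^\omega)$ from it by rotating the pair $(k_r,k_r')$ through the angle $\omega_r\pi/4$, for each $r$. Put $X=\sum_k\lambda_k^{1/2}\xi_k\rho_k^\omega$. Assumption (a) is clear. The conditional densities are at most $3/2$ times the normal density, so assumption (b) holds with an absolute constant.

*Reduction to the basis.* For a two-stage estimator, apply lemma 3 to each coordinate $\langle m,\hat\rho_l\rangle$ and sum over $l$. This gives

$$\|\hat m-m\|_P^2\ge c\sum_r\lambda_{k_r'}G_r(\omega_r),\qquad G_r(\omega_r)=\sum_l\min\{\langle\hat\rho_l,\rho_{k_r}^\omega\rangle^2,\langle\hat\rho_l,\rho_{k_r'}^\omega\rangle^2\}.$$

Let the projection of $\hat\rho_l$ on the $r$th plane have squared length $b_l$ and polar angle $\vartheta_l$. Then $\sum_lb_l=2$, and

$$G_r(0)+G_r(1)=\sum_lb_l\Big(1-\frac{|\cos2\vartheta_l|+|\sin2\vartheta_l|}2\Big)\ge2-2^{1/2}.$$

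*Averaging.* The quantities $G_r(0)$ and $G_r(1)$ depend on the curves only. Suppose that $\omega$ and $\tilde\omega$ differ only in position $r$. By inequality (12) with $\gamma=n^{-1/2}$, the two Gaussian laws of $(X_1,\ldots,X_n)$ have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence

$$E_\omega G_r(\omega_r)+E_{\tilde\omega}G_r(\tilde\omega_r)\ge(2-2^{1/2})/2.$$

Averaging over $\omega$ and summing over $r$ proves the theorem. ∎
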